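\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathsf U}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Memory Cost of Variance Reduction under Uniform Sampling in Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced methods for finite-sum minimax problems usually either request all $n$ components from time to time or store a gradient for each of them. We study how much memory is needed when components can only be sampled, independently and uniformly. Consider $L$-smooth nonconvex-strongly-concave problems with condition number $\kappa$ and initial gap $\Delta$, and algorithms that keep $B\le n$ bits between samples. We show that, up to logarithmic factors, finding an $\epsilon$-stationary point of the Moreau envelope takes
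\[
\frac{n^2}{B}+\frac{n}{\sqrt B}\cdot\frac{\kappa L\Delta}{\epsilon^2}
\]
samples. The lower bound covers all randomized algorithms that make polynomially many gradient calls per sample. It requires $\kappa$ to be smaller than $n/\sqrt B$ by a polylogarithmic factor, and the dimension to be at least of the order of the ratio of the total to its first term. A smoothed gradient descent-ascent method attains the bound whenever $B$ exceeds the dimension by a logarithmic factor. Under these conditions, about one bit per component is necessary and sufficient for the usual $\sqrt n$ rate. For nonconvex-concave problems we obtain the same dependence on $n$ and $B$, with a gap of order $1/\epsilon$ between the bounds. The main tool is a nearly tight time-space lower bound for approximating the mean of a finite population from random samples.
\end{abstract}

\section{Introduction}
Many robust and adversarial learning tasks lead to the finite-sum minimax problem
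\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),
\end{equation}
where $\X,\Y\subseteq\R^d$ are closed convex sets and $f$ is smooth. The problem is nonconvex-concave (NC-C) if $f$ is concave in $y$, and nonconvex-strongly-concave (NC-SC) if $f$ is strongly concave in $y$.

Variance reduction replaces the cost $n$ of a gradient by roughly $\sqrt n$. This is well understood for nonconvex minimization \cite{spider,page,peng}. For NC-SC problems, Zhou \cite{zhou} determined the optimal number of component gradients, which is $\tilde\Theta(n+\sqrt n\,\kappa L\Delta\epsilon^{-2})$ when $\kappa\le\sqrt n$. Wu et al.\ \cite{wu} gave matching bounds for NC-C problems. In these results the algorithm chooses which components to read, and its memory is not counted.

Jiang, Zhu, Zheng, and So \cite{jiang} proposed two variance-reduced versions of smoothed gradient descent-ascent \cite{zhang} for NC-C problems. The first, PVR-SGDA, stores a few vectors but occasionally requests every component. The second, ZeroSARAH-SGDA, builds on \cite{zerosarah}. It uses only random samples but stores $n$ gradient trackers. They describe the choice between the two as a trade-off between computation and memory. This raises a question about all algorithms: \emph{if components can only be sampled, how much memory does variance reduction need?}

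Existing methods with small memory and no full gradients use additional structure, such as shuffled access \cite{medyakov} or nested sums \cite{silage}. The lower bounds of \cite{indices} concern algorithms that cannot see component indices. Those of \cite{marsden} relate memory to the dimension of a single convex function. The closest work is in complexity theory. Raz and Zhan \cite{raz} introduced the random-query model, in which a machine with $B$ bits of memory reads uniformly random coordinates of an $n$-bit input. They proved time-space bounds for zero-error computation. Dinur \cite{dinur} proved that parity and exact majority need $\tilde\Omega(n^2/B)$ samples even with bounded error.

Our answer is expressed through an \emph{effective sample size} $M$. With $\sigma\le\infty$ bounding the standard deviation of the component gradients, put
\begin{equation}\label{M}
M:=\min\Big\{n+\frac{n^2}{B},\ \frac{\kappa\sigma^2}{\epsilon^2}\Big\},\qquad
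\T:=M+\sqrt M\,\frac{\kappa L\Delta}{\epsilon^2}.
\end{equation}
The contributions are as follows.
\begin{itemize}
\item Every randomized algorithm with $B$ bits and polynomially many gradient calls per sample needs $\tilde\Omega(\T)$ samples on NC-SC problems (Theorem~\ref{thm:lower}). This holds for even $n$, when $M/\kappa^2$ is at least polylogarithmic and $d$ is at least of order $\T/M$. The hard components are individually smooth.

\item A variant of PVR-SGDA uses $\tilde O(\T)$ samples whenever $B$ exceeds $d$ by a logarithmic factor (Theorem~\ref{thm:upper}). Thus $n$ bits can replace a table of $n$ gradients. Where both theorems apply, a method that stores a constant number of vectors pays $n/\sqrt d$ in place of $\sqrt n$ (for $\sigma=\infty$ and $d\le n$). Moreover, if $B\le n^2\epsilon^2/(\kappa\sigma^2)$, then it is nearly optimal to ignore that the data set is finite.

\item For NC-C problems and game stationarity, the dependence on $n$ and $B$ is the same under the corresponding conditions. Here our two bounds differ by a factor of order $1/\epsilon$ (Corollary~\ref{cor}).

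\item In the random-query model, distinguishing $n$ signs with sum $g$ from $n$ signs with sum $0$ takes $\Omega(n^2/(B+g^2))$ samples (Theorem~\ref{thm:gap}). So majority stays as hard with a gap of $\sqrt B$ as with a constant gap. We need this strengthening: with a constant gap, our construction would give only $n/B$ in place of $n/\sqrt B$.
\end{itemize}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $\Pi_\X$ and $N_\X$ denote the projection onto and the normal cone of $\X$. The letters $c$ and $C$ stand for positive universal constants that may change between occurrences. A tilde hides logarithmic factors.

\section{Motivating Applications}
We describe two settings in which the algorithm does not choose the components that it sees.

\subsection{Robust training with stateless clients}
A server trains a model $x$ against a shared perturbation $y$, and $f_i$ is the loss of client $i$. Clients connect at random and retain nothing between visits. A connected client can compute a great deal, but anything that outlasts the visit must be kept by the server. The costs are then the number of visits and the size of the server's state.

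\subsection{Data poisoning from observed records}
In the poisoning problem considered in \cite{jiang}, an attacker chooses a perturbation and a learner fits a logistic model to $n$ records. With a ridge penalty on the model, this is an NC-SC problem. An attacker who sees records only when a stochastic gradient method draws them receives uniform samples, and $n$ may be far larger than $d$.

\section{Problem Description and Algorithm Design}
We first fix the model of computation. Write $w=(x,y)$, and let $w_0=(x_0,y_0)$ be a given feasible point.

\begin{definition}
A \emph{$B$-bit sampling algorithm}, with $B\ge1$, runs for $T$ rounds. In round $t$ it receives an independent uniform index $i_t\in[n]$. It evaluates $f_{i_t}$ and $\nabla f_{i_t}$ at up to $J$ adaptively chosen points, and then writes a state of $B$ bits. Its actions may depend on $i_t$, the previous state, $t$, the sets and parameters of the problem, and a random string independent of the input. Computation within a round is unrestricted. The output is produced in the last round.
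\end{definition}

\begin{assumption}\label{a1}
For all feasible $w,w'$,
\[
\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2,\qquad
\frac1n\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2 .
\]
The value $\sigma=\infty$ is allowed.
\end{assumption}

\begin{assumption}\label{a2}
The function $f(x,\cdot)$ is $\mu$-strongly concave, with $\kappa=L/\mu\ge1$. The value function $\Phi(x)=\max_{y\in\Y}f(x,y)$ satisfies $\Phi(x_0)-\inf_\X\Phi\le\Delta$.
\end{assumption}

Throughout, $0<\epsilon\le\sigma$ and $32\epsilon^2\le L\Delta$. As in \cite{zhang,jiang}, we use
\[
K(x,z;y)=f(x,y)+L\|x-z\|^2,\qquad \phi(y,z)=\min_{x\in\X}K(x,z;y),\qquad P(z)=\max_{y\in\Y}\phi(y,z).
\]
By the minimax theorem, $P(z)=\min_{x\in\X}\{\Phi(x)+L\|x-z\|^2\}$ is the Moreau envelope of $\Phi$.

\begin{definition}
A point $z$ is \emph{$\epsilon$-optimization-stationary} ($\epsilon$-OS) if $\|\nabla P(z)\|\le\epsilon$. A feasible pair $(x,y)$ is \emph{$\epsilon$-game-stationary} ($\epsilon$-GS) if
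\[
\dist(0,\nabla_xf(x,y)+N_\X(x))\le\epsilon,\qquad \dist(0,-\nabla_yf(x,y)+N_\Y(y))\le\epsilon .
\]
\end{definition}

Algorithm~\ref{alg} is PVR-SGDA with different step sizes, a warm-up phase, and the following replacement for its full-gradient request. Let $\nu^2=c_0\epsilon^2/\kappa$ for a small universal constant $c_0$.

\begin{lemma}\label{lem:refresh}
There is a routine $\mathrm{Refresh}(w)$ that estimates $\nabla f(w)$ with mean-square error at most $\nu^2$. It uses $O(M\log 2n)$ samples in expectation, $\lceil B/2\rceil$ flag bits, one accumulator, and a counter.
\end{lemma}
\begin{proof}
If $M=\kappa\sigma^2/\epsilon^2$, average $\lceil\sigma^2/\nu^2\rceil$ sampled gradients. Otherwise split $[n]$ into at most $\lceil 2n/B\rceil$ groups of size at most $\lceil B/2\rceil$, and treat the groups in turn. Keep a flag for each index of the current group. When an unflagged index $i$ of that group arrives, flag it and add $\nabla f_i(w)/n$ to the accumulator. By the coupon collector bound, a group takes at most $n(1+\ln n)$ samples in expectation. The result is exact.
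\end{proof}

\begin{algorithm}[h]
\caption{Smoothed gradient descent-ascent with $B$ bits}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a small constant $\alpha$, batch size $b=\lceil\sqrt M\rceil$, phase lengths $T_1,T_2$
\State $z_0=x_0$ and $v_0=(v_0^x,v_0^y)=\mathrm{Refresh}(w_0)$; draw $t^*$ uniformly from $\{T_1,\dots,T_1+T_2-1\}$
\For{$t=0,1,\dots$}
\State $x_{t+1}=\Pi_\X\big(x_t-\frac\alpha L(v_t^x+2L(x_t-z_t))\big)$ and $y_{t+1}=\Pi_\Y\big(y_t+\frac{\alpha^2}Lv_t^y\big)$
\State \textbf{if} $t=t^*$ \textbf{then return} $z_t$ and $w_{t+1}$
\State $z_{t+1}=z_t+\rho_t(x_{t+1}-z_t)$, where $\rho_t=0$ for $t<T_1$ and $\rho_t=\alpha^3/\kappa$ otherwise
\State With probability $1/b$, set $v_{t+1}=\mathrm{Refresh}(w_{t+1})$
\State Otherwise set $v_{t+1}=v_t+\frac1b\sum_i(\nabla f_i(w_{t+1})-\nabla f_i(w_t))$, summing over the next $b$ samples
\EndFor
\end{algorithmic}
\end{algorithm}

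\section{Convergence Analysis}
The upper bound is the easier half of the result. It combines the potential function of \cite{zhang,jiang} with the estimator of \cite{page}. The linear dependence on $\kappa$ is known for smoothed gradient descent-ascent \cite{yang}, and for finite sums with unrestricted access \cite{zhou}.

\subsection{Descent Property}
Dividing $f$ by $L$, we take $L=1$ in the proofs of this section. Define
\begin{gather*}
V(x,y,z)=K(x,z;y)-2\phi(y,z)+2P(z)\ \ge P(z),\\
e_t=v_t-\nabla f(w_t),\qquad \Psi_t=V(x_t,y_t,z_t)+b\|e_t\|^2,\\
r_t=\alpha^{-1}\|x_{t+1}-x_t\|+\alpha^{-2}\|y_{t+1}-y_t\|+\|e_t\|,\qquad s_t=\|x_{t+1}-z_t\|.
\end{gather*}
Let $\E_t$ denote expectation given the history up to $v_t$. The next proposition is proved in Appendix~\ref{app:descent}.

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1} and~\ref{a2}, for a small enough universal $\alpha$,
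\begin{align}
b\,\E_t\|e_{t+1}\|^2&\le(b-1)\|e_t\|^2+\|w_{t+1}-w_t\|^2+\nu^2,\label{p0}\\
\E_t\Psi_{t+1}&\le\Psi_t-\tfrac{\alpha^2}{12}r_t^2-\rho_ts_t^2+\nu^2,\label{p1}\\
V(x_{t+1},y_{t+1},z_t)-P(z_t)&\le C\kappa r_t^2.\label{p2}
\end{align}
Moreover, $\|\nabla P(z_t)\|$ and both GS residuals at $w_{t+1}$ are at most $2s_t+C\sqrt\kappa\,r_t$.
\end{proposition}

\subsection{Convergence Theorem}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Let $G$ be a known bound on $\max_i\|\nabla f_i(w_0)\|$, and put $\ell=\log(2nd\kappa(L\Delta/\epsilon^2+G/\epsilon))$. If $B\ge Cd\ell$, then Algorithm~\ref{alg} can be implemented as a $B$-bit sampling algorithm with $J=2$ and $T=O(\ell^2\T)$. With probability at least $2/3$, it returns an $\epsilon$-OS point and an $\epsilon$-GS pair.
\end{theorem}
\begin{proof}
Let $A_t=\Psi_t-P(x_0)$. During the warm-up, \eqref{p0} and \eqref{p2} give $\E_tA_{t+1}\le C(\kappa+b)r_t^2+\nu^2$. Together with \eqref{p1}, this yields
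\[
\Big(1+\frac c{\kappa+b}\Big)\E_tA_{t+1}\le A_t+2\nu^2 .
\]
Strong convexity of $K$ and strong concavity of $\phi$ give $\E A_0\le C\kappa G^2+b\nu^2$. Hence $\E A_{T_1}\le C(\kappa+b)\nu^2$ for some $T_1=O((\kappa+b)\ell)$.

Take $T_2=\lceil\Delta/\nu^2+\kappa+b\rceil$. Sum \eqref{p1} over the second phase, using $P(x_0)\le\Phi(x_0)$ and $\Psi_t\ge\inf\Phi$. This gives
\[
\E[s_{t^*}^2+\kappa r_{t^*}^2]\le C\kappa\nu^2=Cc_0\epsilon^2.
\]
For small $c_0$, both outputs are therefore stationary with probability at least $0.9$.

By Lemma~\ref{lem:refresh}, the expected number of samples is $O((M+(T_1+T_2)\sqrt M)\log2n)=O(\ell^2\T)$. Stopping at ten times this bound loses probability at most $0.1$. Appendix~\ref{app:bits} shows that $O(\ell)$ bits per stored number suffice, at a further loss of $0.01$.
\end{proof}

\section{A Matching Lower Bound}
The proof has two parts. We first show that an algorithm with small memory cannot detect a small population mean much faster than by plain averaging. We then build a problem that forces many such detections, one after another.

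\subsection{Detecting a Small Mean}
For even $n$ and even $s$ with $|s|\le n$, let $\U_s$ be the uniform distribution on $\{u\in\{\pm1\}^n:\sum_iu_i=s\}$.

\begin{theorem}\label{thm:gap}
Let $n$ and $g$ be even, with $|g|\le n$. Suppose that a randomized algorithm reads $T$ pairs $(i_t,u_{i_t})$ with independent uniform indices, keeps $B\ge1$ bits between them, and accepts or rejects. Then
\[
\Big|\Pr_{u\sim\U_g}[\mathrm{accept}]-\Pr_{u\sim\U_0}[\mathrm{accept}]\Big|
\le C\left(\frac{T\,(\min\{B,n\}+g^2)}{n^2}\right)^{1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The idea is as follows. When $TB\ll n^2$, the algorithm barely notices if a typical index is never delivered, so it barely notices a change of that sign. Applying this fact $g/2$ times is too wasteful, because the algorithm may follow a small fraction of the indices closely. We instead build a flow along the edges of the cube that avoids those indices. A second-moment estimate shows that the flow is nearly conserved from one layer to the next. The avoided indices are then paid for only at the two ends.

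\subsection{The Hard Instances}
We reduce to minimization by placing a function in the dual variable and tying that variable to $x$ with a quadratic. Song and Xu \cite{song} use a coupling of this kind. Let $\bar\kappa=\max\{\kappa,8\}$.

\begin{lemma}\label{lem:embed}
Let $h_i:\R^d\to\R$ be $(\bar\kappa L/16)$-smooth, with an $(L/8)$-smooth average $h$. Suppose that
\[
\|\nabla h_i-\nabla h\|\le\sigma\sqrt{\bar\kappa/8},\qquad h(0)-\inf h+4\|\nabla h(0)\|^2/L\le\Delta.
\]
Then there are $L$-smooth functions $f_i$ on $\R^d\times\R^d$ that satisfy Assumptions~\ref{a1} and~\ref{a2} with $w_0=0$. One query to $h_i$ answers a query to $f_i$. Every $\epsilon$-OS point lies within $5\epsilon/L$ of a point $\xi$ with $\|\nabla h(\xi)\|\le\epsilon$.
\end{lemma}
\begin{proof}
If $\kappa<8$, take $f_i=h_i(x)-\frac\mu2\|y\|^2$, so that $\Phi=h$. Otherwise let $\tau^2=8/\kappa$ and take
\[
f_i(x,y)=h_i(\tau y)-\tfrac L8\|\tau y-x\|^2 .
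\]
Each of the two terms is $(L/2)$-smooth. The average is strongly concave with modulus $\tau^2L/8=\mu$, and the gradient noise is at most $\sigma$. Also, $\Phi\ge h$ and $\Phi(0)\le h(0)+4\|\nabla h(0)\|^2/L$.

The proximal point $\hat x$ of an $\epsilon$-OS point is within $\epsilon/(2L)$ of it and satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$. In the first case take $\xi=\hat x$. In the second, let $\xi$ be $\tau$ times the maximizer of $f(\hat x,\cdot)$. Then $\nabla h(\xi)=\frac L4(\xi-\hat x)=\nabla\Phi(\hat x)$.
\end{proof}

The function $h$ will be a chain in the sense of \cite{carmon}. Its noise is confined to the current link, as in \cite{arjevani}. Each direction is hidden in a small bias spread over all components, as in \cite{peng}.

Fix integers $N,k\ge1$ and an even $g\in[2,n]$, and put $a=n/g$. For $j\in[N]$ and $l\in[k]$, draw independent uniform signs $\theta_{jl}$, and then independent columns $u^{jl}\sim\U_{g\theta_{jl}}$. Let $\varphi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\psi(r)=\int_0^r\min\{1,(2-|s|)_+\}\,ds$, so that $|\psi|\le3/2$. For $v\in\R^{Nk}$, set $t_0=1$ and
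\begin{align*}
t_j&=\frac1k\sum_l\theta_{jl}\psi(v_{jl}),\qquad
\Theta_j=\varphi(t_{j-1})\Big[1-\varphi\Big(16\sum_{m\ge j}(t_m-\tfrac14)_+^2\Big)\Big],\\
H(v)&=\frac1{2k}\sum_{j,l}(|v_{jl}|-1)_+^2-\sum_{j=1}^N\varphi(t_{j-1})(2+t_j),\\
H_i(v)&=H(v)-\sum_{j=1}^N\frac{\Theta_j}k\sum_l(au_i^{jl}-\theta_{jl})\psi(v_{jl}).
\end{align*}
The average of $au_i^{jl}$ over $i$ is exactly $\theta_{jl}$, so $H$ is the average of the $H_i$.

\begin{lemma}\label{lem:chain}
There is a universal $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item $H$ is $C_0$-smooth, each $H_i$ is $C_0a$-smooth, and $\|\nabla H_i-\nabla H\|\le C_0a$. Also $H(0)-\inf H\le4N$ and $\|\nabla H(0)\|\le1$.
\item If $\|\nabla H(v)\|<1/k$, then $t_N(v)\ge1$.
\item On the open set where $t_m<1/4$ for all $m\ge j$, the function $H_i$ equals a function $H_i^{(j)}$ that depends only on $(\theta_{ml})_{m<j}$ and $(u_i^{ml})_{m\le j}$.
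\end{enumerate}
\end{lemma}
\begin{proof}
1) The functions $t_j$ act on disjoint blocks. They are bounded, $1$-Lipschitz, and $1$-smooth. Each occurs in at most two terms of $H$, which gives the claims about $H$. Each $\Theta_j$ is bounded and has a bounded Lipschitz gradient, uniformly in $N$. Hence each term of $H_i-H$ has gradient norm and smoothness constant $O(a)$. If $\Theta_j\ne0$, then $t_{j-1}>1/2$ and $t_m<1/2$ for all $m\ge j$. This holds for at most one $j$. Where $\Theta_j=0$, its gradient also vanishes, because $\Theta_j\ge0$. So at most two terms contribute at any pair of points.

2) Suppose that $t_{j-1}\ge1$. If $r=\theta_{jl}v_{jl}<1$ for some $l$, then
\[
-k\theta_{jl}\,\partial H/\partial v_{jl}\ge\psi'(r)+(|r|-1)_+\ge1,
\]
a contradiction. Thus $t_j\ge1$, and the claim follows by induction.

3) On this set the chain and noise terms with index above $j$ vanish, and $\Theta_j=\varphi(t_{j-1})$. The two terms with index $j$ add up to $-\varphi(t_{j-1})\big(2+\frac ak\sum_lu_i^{jl}\psi(v_{jl})\big)$, in which $\theta_{jl}$ has cancelled. The earlier terms involve only earlier signs and columns.
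\end{proof}

\subsection{Lower Bound Theorem}
\begin{theorem}\label{thm:lower}
Let $n$ be even and put $\ell_0=\log(2nJ\kappa L\Delta/\epsilon^2)$. Suppose that $M\ge C\kappa^2\ell_0^6$, $d\ge C\T/M$, and $\X=\Y=\R^d$. Suppose that a $B$-bit sampling algorithm finds an $\epsilon$-OS point with probability at least $2/3$ on every instance of Assumptions~\ref{a1} and~\ref{a2} with $L$-smooth components. Then
\[
T\ge c\,\T/\ell_0^7 .
\]
\end{theorem}
\begin{proof}
\emph{Scaling.} Let $k=\lceil C_1\ell_0\rceil$ for a large constant $C_1$. Let $g$ be the least even integer that is at least $6C_0kn/\sqrt M$. Since $M\le2n^2$, we have $a=n/g\asymp\sqrt M/k$. The hypothesis on $M$ gives $a\ge\bar\kappa$. Set
\[
\lambda=\frac{32C_0ak\epsilon}{\bar\kappa L},\qquad
N=\Big\lfloor\frac\Delta{9k\epsilon\lambda}\Big\rfloor,\qquad h_i(x)=2k\epsilon\lambda\,H_i(x/\lambda).
\]
Then $\lambda\ge32k\epsilon/L$ and $\Delta/(k\epsilon\lambda)\asymp\kappa L\Delta/(k\sqrt M\epsilon^2)$. Unused coordinates are ignored by $h_i$.

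If $N=0$, then $\T\le CkM$, and we use instead the scalar functions $h_i(x)=\frac L{16}x^2-2\epsilon au_ix$ with $u\sim\U_{\theta g}$ and $\theta=\pm1$. Lemma~\ref{lem:embed} applies. Since $|h'(\xi)|\le\epsilon$ implies $\theta\xi\ge8\epsilon/L$, every $\epsilon$-OS point reveals $\theta$. Theorem~\ref{thm:gap} and the inequality $\min\{B,n\}/n^2\le2/M$ give $T\ge cM/k^2$, which suffices.

Now let $N\ge1$, so that $Nk\asymp\T/M$ and the chain fits in $\R^d$. By Lemma~\ref{lem:chain}, the functions $h_i$ satisfy Lemma~\ref{lem:embed}. Every $\epsilon$-OS point $z$ then has $t_N(z/\lambda)\ge1-5/32>1/4$. Put $T_0=\lfloor c_1M/k^6\rfloor\ge1$ for a small constant $c_1$. We show that an algorithm with $T\le NT_0/2$ succeeds on the random instance with probability at most $1/4$. This proves the theorem, since $NT_0\asymp\T/k^7$.

\emph{An idealized run.} Count the output as a last query. Maintain a level $j$, initially $1$. When a query has $t_j\ge1/4$, raise the level by one. Then answer the query using $H_i^{(j)}$ at the current level. Stop on reaching level $N+1$.

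A query issued at level $j$ is independent of $\theta_{m\cdot}$ for every $m>j$. By Hoeffding's inequality, it has $t_m\ge1/4$ with probability at most $e^{-k/72}$. For large $C_1$, a union bound shows that no such event occurs, except with probability $1/20$. In that case the idealized and true runs agree by Lemma~\ref{lem:chain}, and success requires reaching level $N+1$.

\emph{Most levels are long.} Call a level \emph{short} if it ends in the round in which it begins or in one of the next $T_0$ rounds. Condition on the run up to the start of level $j$, and on the signs and columns of all earlier levels. The signs and columns of level $j$ still have their original distribution.

Fix $\theta_{j\cdot}$ and all columns of level $j$ but one. Whether the level is short is then decided by an algorithm that reads $T_0+1$ samples of the remaining column. It keeps the state of the optimizer and one flag. One adjustment is needed, because the index $i_0$ of the first round is already fixed. The algorithm stores its own first index and swaps that label with $i_0$ throughout. The column is exchangeable, so this gives the correct distribution. The memory used is at most $B+1+\lceil\log_2n\rceil\le CkB$.

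By Theorem~\ref{thm:gap}, drawing this column from $\U_0$ instead changes the probability of a short level by at most
\[
C(T_0k^2/M)^{1/4}\le1/(20k).
\]
Replace the $k$ columns one at a time. After that, the answers at level $j$ do not depend on $\theta_{j\cdot}$. Hoeffding's inequality and a union bound show that the level is then short with probability at most $1/20$.

Thus each level is short with probability at most $1/10$. By Markov's inequality, at most $N/2$ levels are short, except with probability $1/5$. In that case reaching level $N+1$ takes more than $NT_0/2$ samples. The success probability is at most $1/5+1/20=1/4$.
\end{proof}

\begin{remark}
The hard instances have $G=O(\sqrt M\epsilon)$, so $G$ adds no new parameter to the logarithms. The hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower} can hold together while the second term of $\T$ dominates. For example, take $\sigma=\infty$, $d=n^{1/3}$, $\kappa\le n^{1/2}$, and $\kappa L\Delta/\epsilon^2=n$. With $\sqrt n$ bits the complexity is $\tilde\Theta(n^{7/4})$. With $n$ bits, $\tilde O(n^{3/2})$ samples suffice.
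\end{remark}

\begin{corollary}[NC-C problems]\label{cor}
Let $\sigma=\infty$ and $B\le n$. Suppose that $f$ is only concave in $y$, that $\Y$ has diameter at most $D$, and that $\epsilon\le\min\{LD,\Delta/D\}$. Under the memory condition of Theorem~\ref{thm:upper} with $\kappa=4LD/\epsilon$, an $\epsilon$-GS pair can be found with probability at least $2/3$ using
\[
\tilde O\Big(\frac{n^2}B+\frac n{\sqrt B}\,\frac{L^2D\Delta}{\epsilon^3}\Big)
\]
samples. Under the conditions of Theorem~\ref{thm:lower} on $n$, $M$, $d$, and $\X$, with $\kappa=1$, this task needs $\tilde\Omega\big(n^2/B+nL\Delta/(\sqrt B\epsilon^2)\big)$ samples.
\end{corollary}
\begin{proof}
For the upper bound, subtract $\frac\epsilon{4D}\|y-y_0\|^2$ from each $f_i$. The smoothness constant and the initial gap at most double, and $\nabla_yf$ changes by at most $\epsilon/2$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon/2$. For the lower bound, use $f_i(x,y)=h_i(x)$ in the preceding proof.
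\end{proof}

\section{Conclusion}
Under uniform sampling, and in the range covered by Theorems~\ref{thm:upper} and~\ref{thm:lower}, an algorithm with $B\le n$ bits performs as if the data set had $n^2/B$ components. The trade-off suggested in \cite{jiang} is therefore unavoidable. Its scale is one bit per component, much less than one gradient per component. We have not determined the complexity for $\kappa>\sqrt M$, the exact power of $1/\epsilon$ for NC-C problems, or the complexity in dimension below $\T/M$.

\appendices
\section{Descent of $\Psi$}\label{app:descent}
We prove Proposition~\ref{prop}. Drop the index $t$ and mark the next iterate by $+$. Put $g_x=\|x^+-x\|/\alpha$ and $g_y=\|y^+-y\|/\alpha^2$. In this appendix, $C$ does not depend on $\alpha$.

Let $x(y,z)$ be the minimizer defining $\phi$, and let $x^*$ be the proximal point of $z$. The function $K$ is $1$-strongly convex in $x$ and $3$-smooth in $(x,y)$. Hence $x(y,z)$ is $1$-Lipschitz in $y$, and both $x(y,z)$ and $x^*$ are $2$-Lipschitz in $z$. By Danskin's theorem,
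\[
\nabla_y\phi=\nabla_yf(x(y,z),y),\qquad\nabla_z\phi=2(z-x(y,z)),\qquad\nabla P=2(z-x^*).
\]
In particular, $\phi(\cdot,z)$ is $2$-smooth. It is also $(1/\kappa)$-strongly concave.

\emph{Error bounds.} The optimality condition of the $x$-projection and strong convexity give $\|x-x(y,z)\|\le C(g_x+\|e\|)$. The conditions of both projections give
\[
\dist(0,\nabla_xK(x^+,z;y^+)+N_\X(x^+))\le Cr,\qquad \dist(0,-\nabla_yf(w^+)+N_\Y(y^+))\le Cr .
\]
The first of these implies $\|x^+-x(y^+,z)\|\le Cr$ and $K(x^+,z;y^+)-\phi(y^+,z)\le Cr^2$. The second therefore also holds with $\nabla_y\phi(y^+,z)$ in place of $\nabla_yf(w^+)$. Thus
\begin{equation}\label{eb}
\tfrac12\|x(y^+,z)-x^*\|^2\le K(x^*,z;y^+)-\phi(y^+,z)\le P(z)-\phi(y^+,z)\le C\kappa r^2 .
\end{equation}
These bounds prove \eqref{p2} and the last claim of the proposition.

\emph{The step in $(x,y)$.} By smoothness and the projection inequalities,
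\begin{align*}
V(x^+,y^+,z)-V(x,y,z)&\le\langle\nabla_xK(x,z;y),x^+-x\rangle-\langle\nabla_yf(w),y^+-y\rangle\\
&\quad+2\|x-x(y,z)\|\,\|y^+-y\|+4\|w^+-w\|^2\\
&\le-\alpha g_x^2-\alpha^2g_y^2+\alpha g_x\|e\|+C\alpha^2g_y(g_x+\|e\|)+4(\alpha^2g_x^2+\alpha^4g_y^2)\\
&\le-\tfrac12(\alpha g_x^2+\alpha^2g_y^2)+C\alpha\|e\|^2 .
\end{align*}

\emph{The step in $z$.} The function $V(x^+,y^+,\cdot)$ is $C$-smooth, with gradient $2(z-x^+)+4(x(y^+,z)-x^*)$. By \eqref{eb}, the step changes it by at most
\[
-2\rho s^2+C\rho\sqrt\kappa\,rs+C\rho^2s^2\le-\rho s^2+C\alpha^3r^2.
\]

\emph{The estimator.} The averaged gradient difference is unbiased and has variance at most $\|w^+-w\|^2/b$. This gives \eqref{p0}. Adding the three estimates and taking $\alpha$ small,
\[
\E_t\Psi^+\le\Psi-\tfrac14(\alpha g_x^2+\alpha^2g_y^2+\|e\|^2)-\rho s^2+\nu^2,
\]
which implies \eqref{p1}.\hfill$\square$

\section{Finite Precision}\label{app:bits}
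Use units in which $L=\epsilon=1$, and call a quantity \emph{moderate} if it is at most $e^{C\ell}$. Round each stored vector to a grid of mesh $\iota$. Points are stored relative to the initial point and are projected onto $\X$ or $\Y$ when read. The quantities $r_t$ and $s_t$, and the output $w_{t^*+1}$, refer to the update before it is rounded.

Consider first a run that stops rounding once a register exceeds a threshold $\Omega\ge1$. Until then, $\|\nabla V\|$ and $\|e_t\|$ are at most a moderate multiple of $\Omega$, and each update of $v_t$ takes a moderate number of additions. We can thus take $1/\iota$ polynomial in $\Omega$ and $e^\ell$ so that rounding changes $\Psi_{t+1}$ by at most $\nu^2$. The proof of Theorem~\ref{thm:upper} then holds with different constants.

By \eqref{p1}, the sum $\sum_t(r_t^2+\rho_ts_t^2)$ has moderate expectation, with a bound independent of $\Omega$. Hence, with probability at least $0.99$, all iterates are at a moderate distance from the initial point. All accumulators are then moderate too, because $\|\nabla f_i(w)\|\le G+\sqrt n\|w-w_0\|$. Choose a moderate $\Omega$ above these bounds, and abort if it is exceeded. The algorithm stores $O(1)$ vectors and counters, which take $O(d\ell)$ bits. Together with the flags, they fit in $B$ bits.

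\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
The notation of this appendix is local. By symmetry we take $g>0$. We may assume that $T(\min\{B,n\}+g^2)/n^2$ is below a small constant, and we may fix the random string of the algorithm.

Suppose first that $T\le n/4$, and reveal the signs at $T$ distinct indices in turn. The conditional mean of the next sign lies in $[-1/3,1/3]$ under $\U_0$, and it differs by at most $4g/(3n)$ under $\U_g$. The Kullback--Leibler divergence is therefore at most $2Tg^2/n^2$, and Pinsker's inequality finishes this case.

From now on $T>n/4$. Put $R=\lceil2T/n\rceil$ and $\delta=\sqrt{R/n}$. Then $R(B+g^2)\le cn$ for a small constant $c$.

\subsection{Passes and Deleted Indices}
We simulate the algorithm by $R$ passes. In each pass, draw independent fair bits $\xi_i\in\{0,1\}$ and form the \emph{view} $(u_i\xi_i)_{i\in[n]}$. Give each nonzero position a Poisson$(\ln2)$ multiplicity, conditioned to be positive, and order the resulting pairs at random. For $u\in\{\pm1\}^n$, this is a stream of independent uniform samples whose length is Poisson$(n\ln2)$. Feed its first $n/2$ samples to the algorithm, or do nothing if it is shorter. The simulation errs with probability at most $Re^{-cn}$, which is absorbed in the claimed bound.

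The \emph{message} of a pass has three parts: the resulting state (in the last pass, the decision), a random set $A\subseteq[n]$, and the view on $A$. The size of $A$ is uniform in $\{0,\dots,B-1\}$, and $A$ is uniform given its size. Revealing random coordinates to reduce correlations is the pinning method of \cite{montanari,raghavendra}. The coordinatewise accounting of information is in the spirit of \cite{baryossef}.

These rules make sense for every $u\in\{-1,0,1\}^n$. For a transcript $\pi$ of $R$ messages, let $q_p(u)$ be the probability of the $p$th message given the earlier ones, and let $Q(u)=\prod_pq_p(u)$. Write $u^i$ and $u^{ij}$ for $u$ with the indicated coordinates set to $0$. Setting $u_i=0$ has the same effect as conditioning on $\xi_i=0$. In particular, $q_p(u^i)\le2q_p(u)$.

Fix $u\in\{\pm1\}^n$, and let $\E_u$ denote expectation over $\pi\sim Q(u)$. Define
\[
\zeta_{p,i}=\frac{q_p(u^i)}{q_p(u)},\qquad\zeta_{p,ij}=\frac{q_p(u^{ij})}{q_p(u)},\qquad
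\eta_{p,ij}=\sqrt{\zeta_{p,ij}}-\sqrt{\zeta_{p,i}\zeta_{p,j}}\quad(i\ne j).
\]
By Bayes' rule, $(\zeta_{p,i})_i$ is the mean of the vector $2(\mathbf 1-\xi)$ of pass $p$, given the first $p$ messages. Let $\Sigma_p$ be its conditional covariance matrix. Then
\[
\Sigma_p\succeq0,\qquad\Sigma_{p,ii}\le1,\qquad\Sigma_{p,ij}=\zeta_{p,ij}-\zeta_{p,i}\zeta_{p,j},\qquad|\Sigma_{p,ij}|\le4|\eta_{p,ij}|\quad(i\neq j).
\]
Omitting the index $p$ denotes the vector over all passes. For $v\in\R^R$, let
\[
\|v\|_*=\|v\|+\max_p|v_1+\dots+v_p|.
\]
This norm does not increase when $v$ is cut to a prefix. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mult}
\big\|(v_p(1+r_p))_p\big\|_*\le(1+2\|r\|)\,\|v\|_* .
\end{equation}
Finally, put $\mathcal E_{ij}=\|\Sigma_{ij}\|_*^2+\|\eta_{ij}\|^2$.

\begin{lemma}\label{lem:info}
For every $u\in\{\pm1\}^n$,
\[
\sum_i\E_u\|\zeta_i-\mathbf 1\|_*^2\le CRB,\qquad\sum_{i\ne j}\E_u\mathcal E_{ij}\le CRn .
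\]
\end{lemma}
\begin{proof}
Consider one pass, given the earlier messages. Order $[n]$ at random. Let $\beta_k$ be $\ln2$ minus the entropy of the $(k+1)$st bit of $\xi$, given the order, the new state, and the first $k$ bits. By symmetry, $\beta_{k+1}-\beta_k$ is the conditional mutual information between the next two bits, so it is nonnegative. The chain rule gives $\sum_{k<n}\beta_k\le B$. Hence $\beta_k\le2B/n$ for all $k\le B$.

The coordinates in $A$ contribute at most $B$ to $\sum_i(\zeta_{p,i}-1)^2$. By Pinsker's inequality, the others contribute at most $2n\beta_B$ in expectation. Next, two random coordinates outside $A$ have expected conditional mutual information $(\beta_B-\beta_0)/B\le2/n$. Since $\mathrm{KL}(\mathsf p\,\|\,\mathsf q)\ge\sum(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$, the mutual information of a pair is at least $\eta_{p,ij}^2/4$. Pairs that meet $A$ have $\eta_{p,ij}=0$. Thus, given the earlier messages,
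\begin{equation}\label{onepass}
\sum_i\E(\zeta_{p,i}-1)^2\le5B,\qquad\sum_{i\ne j}\E\eta_{p,ij}^2\le8n .
\end{equation}
Let $F$ be the covariance matrix of $(\zeta_{p,i})_i$. The law of total covariance gives $F+\E\Sigma_p=I$. Hence $0\preceq F\preceq I$ and
\begin{equation}\label{drift}
\sum_{i\ne j}(\E\Sigma_{p,ij})^2\le\operatorname{tr}F^2\le\operatorname{tr}F\le5B .
\end{equation}

The numbers $\zeta_{p,i}-1$ are martingale differences in $p$. Doob's inequality and \eqref{onepass} give the first claim. For the second, split $\Sigma_{p,ij}$ into a martingale difference and its conditional mean. By Doob's inequality and \eqref{onepass}, the differences and the terms $\|\eta_{ij}\|^2$ contribute at most $CRn$. By Cauchy--Schwarz and \eqref{drift}, the means contribute at most $CR^2B\le CRn$.
\end{proof}

\subsection{A Flow on the Cube}
Let $\lambda_i(u)=(\ln\zeta_{p,i})_p$ and $\Lambda_i(u)=\min\{1,\|\lambda_i(u)\|_*\}$, with $\Lambda_i(u)=1$ if $Q(u^i)=0$. Write $u^{\oplus i}$ for $u$ with its $i$th sign reversed. Define
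\[
\chi_i=\big(1-\Lambda_i(u)-\Lambda_i(u^{\oplus i})\big)_+,\qquad
\omega_i=\chi_i\frac{Q(u^i)}{Q(u)},\qquad W=\sum_iu_i\omega_i,
\]
with $\omega_i=0$ when $\chi_i=0$. The product $Q(u)\omega_i=\chi_iQ(u^i)$ does not depend on $u_i$. It is the flow on the edge $\{u,u^{\oplus i}\}$. When $\chi_i>0$, the ratio $Q(u^i)/Q(u)$ lies between $e^{-\Lambda_i(u)}$ and $e^{\Lambda_i(u)}$. Therefore
\begin{equation}\label{omega}
0\le1-\omega_i\le2\Lambda_i(u)+\Lambda_i(u^{\oplus i}).
\end{equation}
Let $\E^s$ denote expectation over $u\sim\U_s$ and $\pi\sim Q(u)$. Sums over $s$ run over even integers.

\begin{lemma}\label{lem:W}
$\sum_{0\le s<g}\E^sW^2\le Cn^2\delta$.
\end{lemma}

We first finish the proof of the theorem. Let $\mathcal A$ be the event of acceptance, and put
\[
\mathcal F_\pm(s)=\E^s\Big[\mathbf 1_{\mathcal A}\,\frac2{n\pm s}\sum_{i:\,u_i=\pm1}\omega_i\Big].
\]
Both $\mathcal F_-(s)$ and $\mathcal F_+(s+2)$ equal the accepting flow on a uniformly random edge between layers $s$ and $s+2$. They are therefore equal. For $0\le s<g$, we also have
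\[
|\mathcal F_+(s)-\mathcal F_-(s)|\le2\E^s|W|/n+Cg/n.
\]
Summing over $s$, and using Cauchy--Schwarz and Lemma~\ref{lem:W}, we obtain
\begin{equation}\label{tel}
|\mathcal F_+(g)-\mathcal F_+(0)|\le C\sqrt{g\delta}+Cg^2/n .
\end{equation}

It remains to compare $\mathcal F_+$ with the acceptance probability. We have $\Lambda_i(u)\le C\|\zeta_i-\mathbf 1\|_*$. By Lemma~\ref{lem:info}, the average of $\E_u\Lambda_i(u)$ over $i$ is at most $C\sqrt{RB/n}$, for every $u$. The total variation distance between $Q(u)$ and $Q(u^i)$ equals $\E_u(1-Q(u^i)/Q(u))_+$, which is at most $\E_u\Lambda_i(u)$. The same holds for $u^{\oplus i}$. Changing the measure in \eqref{omega} through $Q(u^i)$ gives
\[
\E_u(1-\omega_i)\le3\E_u\Lambda_i(u)+2\E_{u^{\oplus i}}\Lambda_i(u^{\oplus i}).
\]
Average this over the edges between layers $s-2$ and $s$, for $s\in\{0,g\}$. Each endpoint lies on at least $n/4$ of these edges. Hence $|\mathcal F_+(s)-\E^s\mathbf 1_{\mathcal A}|\le C\sqrt{RB/n}$. With \eqref{tel}, the two acceptance probabilities differ by at most $C(R(B+g^2)/n)^{1/4}$. Since $R\le6T/n$, the theorem follows.\hfill$\square$

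\subsection{Proof of Lemma~\ref{lem:W}}
Let $\varrho(s)=1/\cosh(\delta s)$. Then $|\varrho'|\le\delta\varrho$ and $|\varrho''|\le\delta^2\varrho$. For $u$ uniform on $\{\pm1\}^n$, and with $\varrho$ evaluated at $\sum_iu_i$, we prove that
\begin{equation}\label{weighted}
\E[\varrho W^2]\le CnR\,\E\varrho .
\end{equation}
This suffices. Indeed, $\E\varrho\le C/(\delta\sqrt n)$, while each layer $0\le s<g$ has probability at least $c/\sqrt n$ and weight $\varrho(s)\ge c$. So the sum in the lemma is at most $CnR/\delta=Cn^2\delta$.

\emph{Step 1: positivity.} When $\omega_i\omega_j>0$, put $S_{ij}=\sum_p\Sigma_{p,ij}/(\zeta_{p,i}\zeta_{p,j})$. Otherwise put $S_{ij}=0$. Since $\Sigma_p\succeq0$, we have $\sum_{i,j}u_iu_j\omega_i\omega_jS_{ij}\ge0$. If $\omega_i>0$, then $\zeta_{p,i}\ge1/e$ for all $p$, so $S_{ii}\le e^2R$. Hence
\begin{equation}\label{psd}
W^2\le CnR+\sum_{i\ne j}u_iu_j\omega_i\omega_j(1+S_{ij}).
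\end{equation}

Fix $i\ne j$ and the other $n-2$ signs, and let $s$ be their sum. A superscript $ab$, with $a,b\in\{-1,0,1\}$, indicates that $(u_i,u_j)=(a,b)$. The four pairs with $a,b=\pm1$ are the \emph{corners}. For a given transcript, a corner is \emph{active} if $\omega_i\omega_j>0$ there. Let $X^{ab}$ be the value of $Q\,\omega_i\omega_j(1+S_{ij})$ at the corner $ab$. We claim that
\begin{equation}\label{square}
\sum_\pi\Big|\sum_{a,b=\pm1}ab\,\varrho(s+a+b)X^{ab}\Big|\le C\varrho(s)\Big(\delta^2+\sum_{a,b=\pm1}\E_{u^{ab}}\mathcal E_{ij}\Big).
\end{equation}
Note that $\varrho(s+a+b)\asymp\varrho(s)$. Average \eqref{square} over the other signs and sum over $i\ne j$. Then \eqref{psd}, Lemma~\ref{lem:info}, and $n^2\delta^2=nR$ give \eqref{weighted}. It remains to prove \eqref{square}.

\emph{Step 2: interactions.} For each corner define
\[
\gamma_p^{ab}=\ln\frac{q_p^{ab}q_p^{00}}{q_p^{a0}q_p^{0b}},\qquad\Gamma=\max_{a,b=\pm1}\|\gamma^{ab}\|_*,
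\]
with $\gamma_p^{ab}=-\infty$ if $q_p^{00}=0$. If $q_p^{00}>0$, then all nine probabilities are positive. At each corner, $\zeta_{p,ij}=\zeta_{p,i}\zeta_{p,j}e^{\gamma_p}$. We use the following observation.

$(\ast)$ \emph{Suppose that some corner is active, and that $\Gamma\le3$ on a prefix of the passes. Then, on that prefix, the nine vectors $(\ln q_p^{ab})_p$ are within $C$ of one another in $\|\cdot\|_*$, and $\|\gamma^{ab}\|_*\le C\|\Sigma_{ij}^{ab}\|_*$ at each corner.}

To see this, say that $(1,1)$ is active. Activity controls the five vectors with $a=1$ or $b=1$. The bounds on $\gamma$ at $(1,1)$, $(-1,1)$, $(1,-1)$, and $(-1,-1)$ then control, in turn, the vectors at $(0,0)$, $(-1,0)$, $(0,-1)$, and $(-1,-1)$. Consequently $\gamma_p=\Sigma_{p,ij}(1+r_p)$, with $|r_p|\le C(|\lambda_{p,i}|+|\lambda_{p,j}|+|\gamma_p|)$, and \eqref{mult} applies.

\emph{Step 3: cancellation.} We show that, for every transcript,
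\begin{equation}\label{point}
\Big|\sum_{a,b=\pm1}ab\,\varrho(s+a+b)X^{ab}\Big|\le C\varrho(s)\sum_{o\text{ active}}Q^o\big(\delta^2+\min\{1,\Gamma^2\}+\mathcal E^o_{ij}\big).
\end{equation}
At an active corner, \eqref{mult} gives $|S_{ij}|\le C\|\Sigma_{ij}\|_*$. This proves \eqref{point} when $\Gamma>1$.

Now let $\Gamma\le1$, and let $o$ be active. By $(\ast)$, $Q^{00}\asymp Q^o$. Among the corners, $\chi_i$ depends only on $b$ and $\chi_j$ only on $a$. We have
\[
X^{ab}=Q^{00}\chi_i^b\chi_j^a\,e^{-\sum_p\gamma_p^{ab}}\Big(1+\sum_p(e^{\gamma_p^{ab}}-1)\Big)
=Q^{00}\big(\chi_i^b\chi_j^a+O(\Gamma^2)\big).
\]
Since $\lambda_{p,i}^{ab}=\ln(q_p^{00}/q_p^{a0})-\gamma_p^{ab}$, we have $|\chi_i^1-\chi_i^{-1}|\le4\Gamma$. The same holds for $\chi_j$. With $\vartheta=\varrho'(s)/\varrho(s)$,
\[
\varrho(s+a+b)=\varrho(s)\big((1+a\vartheta)(1+b\vartheta)+O(\delta^2)\big).
\]
The sum on the left of \eqref{point} therefore equals
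\[
\varrho(s)Q^{00}\Big[\Big(\sum_aa(1+a\vartheta)\chi_j^a\Big)\Big(\sum_bb(1+b\vartheta)\chi_i^b\Big)+O(\Gamma^2+\delta^2)\Big].
\]
Each of the two inner sums is $O(\Gamma+\delta)$, which proves \eqref{point}.

\emph{Step 4: change of measure.} To obtain \eqref{square}, it remains to show, for each corner $o$, that
\begin{equation}\label{last}
\sum_{\pi:\,o\text{ active}}Q^o\min\{1,\Gamma^2\}\le C\sum_{a,b=\pm1}\E_{u^{ab}}\mathcal E_{ij}.
\end{equation}
Stop each transcript in the sum at the first pass $\tau$ at which its prefix has $\Gamma>1$, or at $\tau=R$ if there is no such pass. A hat denotes a quantity computed on the stopped prefix. These prefixes define disjoint events, and $\hat{\mathcal E}_{ij}\le\mathcal E_{ij}$ on every extension. It is thus enough to prove, for each of them, that
\[
\hat Q^o\min\{1,\hat\Gamma^2\}\le C\sum_{a,b=\pm1}\hat Q^{ab}\hat{\mathcal E}_{ij}^{ab}.
\]
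There are three cases.
\begin{itemize}
\item Suppose that $|\gamma_\tau^{ab}|\le1$ at all corners. Then $\hat\Gamma\le3$, and $(\ast)$ gives the inequality.

\item Suppose that $|\gamma_\tau^o|>1$. At the active corner $o$, we have $\eta_{\tau,ij}^2=\zeta_{\tau,i}\zeta_{\tau,j}(e^{\gamma_\tau^o/2}-1)^2\ge c$. Hence $\hat{\mathcal E}_{ij}^o\ge c$.

\item Suppose that $|\gamma_\tau^o|\le1$ but $|\gamma_\tau^{ab}|>1$ at another corner. Activity of $o$ gives $q_\tau^{00}\ge cq_\tau^o$, so
\[
q_\tau^{ab}(\eta_{\tau,ij}^{ab})^2=q_\tau^{00}\big(1-e^{-\gamma_\tau^{ab}/2}\big)^2\ge cq_\tau^o.
\]
By $(\ast)$, the first $\tau-1$ messages have comparable probabilities at the two corners. Hence $\hat Q^{ab}\hat{\mathcal E}_{ij}^{ab}\ge c\hat Q^o$.
\end{itemize}
This proves \eqref{last}, and with it the lemma.\hfill$\square$

\end{document}
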